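# Free Associative Algebras of Characteristic Zero Are Equationally Noetherian, with an Application to Generalized Cohypersubstitutions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An algebra is equationally Noetherian if every system of equations over it in finitely many unknowns is equivalent to a finite subsystem. We prove that free associative algebras over a field of characteristic zero have this property. In characteristic zero, so do their power series completions, free Lie algebras, group algebras of free groups and Weyl algebras. The main tool is a basis theorem of Ritt–Raudenbush type for power series whose coefficients are differential polynomials of unbounded order. As an application, the semigroups $(Cohyp_G(\tau),+_{CG})$ and $(Cohyp_G(\tau),\oplus_{CG})$ are equationally Noetherian for every finite type $\tau$. The monoid $(Cohyp_G(2,2),\circ_{CG})$ is not. The proofs do not give an algorithm for finding the finite subsystem.

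**Keywords:** Equationally Noetherian Algebras; Free Associative Algebras; Differential Polynomials; Coterms; Generalized Cohypersubstitutions

**MSC:** 16S10; 12H05; 17B01; 08A40

## 1. Introduction

Cohypersubstitutions go back to K. Denecke and K. Saengsura [8], and their generalized form to S. Jermjitpornchai and N. Saengsura [12]. N. Chansuriya and S. Phuapong [5] equipped them with two semigroup operations, $+_{CG}$ and $\oplus_{CG}$. In 2022, N. Chansuriya and S. Fongchanta [4] determined the idempotent and regular elements for type $(2)$. This amounts to solving particular equations between coterms. A general theory of such equations has to begin by asking whether an infinite system can say more than its finite subsystems.

For words, this question is Ehrenfeucht's conjecture. M.H. Albert and J. Lawrence [1] and V.S. Guba [11] showed that a finite subsystem always suffices. Algebras with this property are called *equationally Noetherian*, and they are central to algebraic geometry over groups and other structures [2, 6, 7].

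Coterms branch, so a coterm is recorded by sums of words, with one word for each path. Superposition then uses both addition and multiplication, and the question becomes one about the free associative algebra $K\langle X\rangle$. Whether free associative algebras and free Lie algebras are equationally Noetherian was posed as an open problem by E. Daniyarova, A. Myasnikov and V. Remeslennikov [6, 7]. O. Kharlampovich and A. Myasnikov [14] showed that solvability of equations in free associative algebras is undecidable, and Z. Sela [20] studied monomial equations in one unknown. We know of no earlier answer to the problem.

The usual method embeds the structure in matrices over a commutative ring and applies Hilbert's basis theorem. It works for words, for tree-to-string transducers [19], and for tree contexts with a bounded number of holes [3]. It cannot work for $K\langle X\rangle$ with $|X|\ge2$, because matrix rings over commutative rings satisfy polynomial identities.

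In this study, we answer the problem positively in characteristic zero (Theorem 3.12 and Corollary 3.13). We embed $K\langle X\rangle$ in a ring of power series over a differential field, where the product is a differential expression of infinite order. We then prove a basis theorem for equations of infinite order (Theorem 3.10). Finally, we return to the operations $+_{CG}$, $\oplus_{CG}$ and $\circ_{CG}$ (Corollary 3.14 and Proposition 3.15).

Several ideas come from earlier work. The product is the composition formula for symbols of differential operators, which L. Makar-Limanov [16] used to construct skew fields. The alternative in Lemma 3.6 is modelled on I. Kaplansky's theory of immediate extensions [13], with a differential Hensel lemma as in T. Scanlon [18]. Adjoining quotients to rings of series follows J. Denef and L. van den Dries [9]. Lemma 3.8 is a formal Cauchy–Kovalevskaya argument.

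## 2. Preliminaries

In this section, we collect the definitions and the facts from differential algebra that we need. We write $\mathbb N=\{0,1,2,\dots\}$.

**Definition 2.1.** An *equation* over an algebra $A$ is a pair of expressions built by the operations of $A$ from unknowns and elements of $A$. The algebra is *equationally Noetherian* if, for every $r$, every set of equations in $r$ unknowns has the same solutions in $A^r$ as one of its finite subsets.

**Lemma 2.2.** *Let $B$ be equationally Noetherian and let $\varphi:A\to B^d$ be injective. Suppose that, in the coordinates $\varphi$, each operation of $A$ is given by expressions over $B$. Then $A$ is equationally Noetherian.*

*Proof.* An equation over $A$ in $r$ unknowns translates into $d$ equations over $B$ in $dr$ unknowns. The translation of a system is equivalent to finitely many of its members. These come from finitely many of the original equations. ∎

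**Definition 2.3.** [4, 5, 12] A *finite type* is a finite list $\tau=(n_i)_{i\in I}$ of positive integers. We regard the *coterms* of type $\tau$ as finite trees. The injection symbols $e_0,e_1,\dots$ are coterms, and so is $f_i[t_0,\dots,t_{n_i-1}]$ whenever the $t_j$ are. The *generalized superposition* $t[s_0,\dots,s_{q-1}]$ replaces $e_j$ by $s_j$ for $j<q$ and leaves the other injection symbols unchanged.

A *generalized cohypersubstitution* $\sigma$ assigns a coterm to each $f_i$. It acts on coterms by
$$\hat\sigma(e_j)=e_j,\qquad \hat\sigma(f_i[t_0,\dots,t_{n_i-1}])=\sigma(f_i)[\hat\sigma(t_0),\dots,\hat\sigma(t_{n_i-1})].$$
The set $Cohyp_G(\tau)$ of these maps carries the operations
$$\sigma_1\circ_{CG}\sigma_2=\hat\sigma_1\circ\sigma_2,\qquad(\sigma_1+_{CG}\sigma_2)(f_i)=\sigma_2(f_i)[\underbrace{\sigma_1(f_i),\dots,\sigma_1(f_i)}_{n_i}],$$
and $\sigma_1\oplus_{CG}\sigma_2=\sigma_2+_{CG}\sigma_1$.

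**Example 2.4.** Take noncommuting letters $x_{i,l}$ for $i\in I$ and $l<n_i$. Define the *path polynomials* of a coterm by $\pi_j(e_j)=1$, $\pi_j(e_l)=0$ for $l\ne j$, and
$$\pi_j(f_i[t_0,\dots,t_{n_i-1}])=\sum_l x_{i,l}\,\pi_j(t_l).$$
Thus $\pi_j(t)$ lists the labelled paths from the root of $t$ to the leaves $e_j$. These polynomials determine $t$. Induction on $t$ gives
$$\pi_j(t[s_0,\dots,s_{q-1}])=\sum_{l<q}\pi_l(t)\pi_j(s_l)+\begin{cases}0,&j<q,\\ \pi_j(t),&j\ge q.\end{cases}\tag{2.1}$$

A *differential field* will always mean a field $k$ of characteristic zero with finitely many commuting derivations $\partial_1,\dots,\partial_m$. The ring $k\{Y_1,\dots,Y_r\}$ consists of the polynomials over $k$ in all the formal derivatives $\partial^\alpha Y_i$.

**Theorem 2.5.** (Ritt–Raudenbush; see [15, Chapter III].) *Every radical differential ideal of $k\{Y_1,\dots,Y_r\}$ is the radical of a finitely generated differential ideal.*

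**Lemma 2.6.** *Every differential field has a differential field extension $k$ on which each operator $L=\sum_\alpha \ell_\alpha\partial^\alpha$, with finitely many coefficients $\ell_\alpha\in k$ not all zero, is surjective.*

*Proof.* Let $k_0$ be a differential field. Its ring $\mathcal D$ of formal linear differential operators is a domain. Fix $L\in\mathcal D\setminus\{0\}$ and $b\in k_0$, and form the left $\mathcal D$-module
$$N=(\mathcal D\oplus k_0)/\mathcal D(L,-b).$$
The class $1_N$ of $(0,1)$ is nonzero because $\mathcal D$ is a domain. The $\partial_i$ extend to commuting derivations of $\operatorname{Sym}_{k_0}(N)/(1_N-1)$, which is a polynomial ring over $k_0$. In its fraction field, the class $y$ of $(1,0)$ satisfies $Ly=b$.

Do this successively for all pairs $(L,b)$, taking unions at limit stages. Repeat the whole process countably many times and take the union. ∎

For the proof of the basis theorem, we fix $k$ as in Lemma 2.6 and use the following notation.

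- $R:=k[[\hbar]]$, and $v$ is the order in $\hbar$, with $v(0)=\infty$. Derivations act coefficientwise, so $v(\partial_i a)\ge v(a)$.
- $\Omega:=R^{\mathbb N}$ is the ring of sequences $a=(a(n))$, with termwise derivations. It contains $R$ as the constant sequences.
- We fix a nonprincipal ultrafilter on $\mathbb N$ and call its members *large*. "Almost all $n$" means all $n$ in some large set.
- For sequences, $a\approx b$ means that $a(n)=b(n)$ for almost all $n$. Inequalities between $v(a)$ and $v(b)$ are also meant for almost all $n$.
- A sequence $a$ is a *unit* if $a(n)$ is invertible in $R$ for almost all $n$.
- A sequence is *pure* if it lies in $k^{\mathbb N}$. We write $\bar a$ for the pure sequence of constant terms of $a$.
- A *scale* is a sequence $(\hbar^{j_n})$ with $j_n\in\mathbb N$. It is *positive* if all $j_n\ge1$. The derivations annihilate scales.

## 3. Main Results

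In this section, we first prove the basis theorem and then derive its consequences. A counterexample would give infinitely many sequences, each vanishing on a large set, but not all vanishing on a common large set. We show that any finitely many sequences lie in a differential subring of $\Omega$ in which this cannot happen.

A list $\Delta=(\delta_1,\dots,\delta_l)$, with $0\le l\le m$, is *admissible* if its members are rational linear combinations of $\partial_1,\dots,\partial_m$ with linearly independent coefficient vectors. Every formally nonzero linear operator in the $\delta_i$ over $k$ is then surjective on $k$.

**Definition 3.1.** A *cell* is a subring $S$ of $\Omega$ that contains $R$ and contains $\sum_{j\ge0}\hbar^ja_j$ whenever all $a_j\in S$. It is a *$\Delta$-cell* if it is stable under $\Delta$.

The cell generated by a subring $S_0\supseteq R$ consists of the sums $\sum_j\hbar^ja_j$ with $a_j\in S_0$. It is a $\Delta$-cell if $S_0$ is stable under $\Delta$.

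Let $u$ be a finite tuple of pure sequences, let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_s)$ be positive scales with $\varepsilon_1=\hbar$, and let $U$ be large. The associated *basic cell* consists of all sequences that agree on $U$ with a series
$$\sum_{\xi\in\mathbb N^s}P_\xi(u)\,\varepsilon^\xi,\tag{3.1}$$
where the $P_\xi$ are differential polynomials over $k$. It is a $\Delta$-cell for every admissible $\Delta$. Any two basic cells lie in a third.

**Definition 3.2.** A *$\Delta$-system* is a set $\mathfrak S$ of $\Delta$-cells that contains all basic cells and in which any two members lie in a third. Write $O$ for the union of its members. The system is *tame* if the following conditions hold.

**(T1)** For every unit $a\in O$, there is $b\in O$ with $ab\approx1$.

**(T2)** For every $S\in\mathfrak S$ and every nonempty $\Phi\subseteq S$, there are $c\in\Phi$, $S'\in\mathfrak S$ and a single large set $U$ such that every element of $\Phi$ agrees on $U$ with an element of $cS'$.

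A basic cell with large set $U$ contains every sequence that vanishes on $U$. Hence, if all elements of a set agree on one large set with elements of some $S\in\mathfrak S$, then that set lies in a member of $\mathfrak S$. In particular, $O$ is closed under $\approx$ and contains all pure sequences and all scales. "Enlarging $S$" will always mean passing to a larger member of $\mathfrak S$.

**Lemma 3.3.** *The basic cells form a tame $\Delta$-system.*

*Proof.* Suppose that (3.1) is a unit. Then $P_0(u)$ is nonzero on a large set. Add a pure sequence inverse to it on that set to the tuple $u$, and invert (3.1) by the formal geometric series. This proves (T1).

Let $\Phi$ be a nonempty subset of the basic cell given by $u,\varepsilon,U$. We can shrink $U$ so that both of the following hold.

(a) If $P(u)\approx0$ for a differential polynomial $P$, then $P(u)=0$ on $U$.

(b) If $\varepsilon^\xi\approx\varepsilon^{\xi'}$, then $\varepsilon^\xi=\varepsilon^{\xi'}$ on $U$.

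Indeed, the polynomials in (a) form a radical differential ideal, so Theorem 2.5 applies. The differences $\xi-\xi'$ in (b) form a subgroup of $\mathbb Z^s$, which is finitely generated.

Each class of exponents identified in (b) is finite, as one sees by evaluating at a single $n\in U$. In the series for each $a\in\Phi$, combine the terms of each class and delete the terms whose coefficient is $\approx0$. The values on $U$ do not change. The remaining coefficients are units, and within each series the remaining scales are pairwise inequivalent under $\approx$.

Let $A$ be the set of exponents that remain in at least one series. If $A$ is empty, then $\Phi$ vanishes on $U$ and (T2) holds. Otherwise, Dickson's lemma gives a finite $A_0\subseteq A$ with $A\subseteq A_0+\mathbb N^s$. Choose $\xi_0\in A_0$ with $v(\varepsilon^{\xi_0})$ least, and choose $c\in\Phi$ whose series contains $\xi_0$.

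For each $\xi\in A_0$, write $\varepsilon^\xi\approx\varepsilon^{\xi_0}\eta_\xi$, where $\eta_\xi$ is $1$ or a positive scale. Add the positive ones to $\varepsilon$, and shrink $U$ so that these finitely many equalities hold on it. Every $a\in\Phi$ now equals $\varepsilon^{\xi_0}b_a$ on $U$, with $b_a$ in the new basic cell.

In $b_c$, the term coming from $\xi_0$ is a unit and every other term contains a positive scale. So $b_c$ is a unit, and (T1) gives (T2). ∎

In Lemmas 3.4–3.6, $\mathfrak S$ is a tame $\Delta$-system with union $O$.

**Lemma 3.4.** *Let $\Phi\subseteq S\in\mathfrak S$ and $c\in O$. Suppose that $v(a)\ge v(c)$ for each $a\in\Phi$. Then there are $S'\in\mathfrak S$ and a large set on which every element of $\Phi$ agrees with an element of $cS'$.*

*Proof.* Apply (T2) to $\Phi\cup\{c\}$, and call the resulting element $c_0$. If $c_0\approx0$, then $\Phi$ vanishes on a large set. Otherwise, $c\approx c_0b$ with $b\in O$, and $v(c_0)\ge v(c)$ forces $b$ to be a unit. Now apply (T1) to $b$. ∎

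For a $\Delta$-cell $S$, let $S\langle Y\rangle$ be the ring of formal sums $g=\sum_\mu g_\mu Y^\mu$ with the following properties. The $Y^\mu$ are the monomials in commuting variables $Y_\alpha$, $\alpha\in\mathbb N^l$. The coefficients lie in $S$, and for each $j$ all but finitely many of them lie in $\hbar^jS$. Equivalently, $g=\sum_j\hbar^jP_j$ with polynomials $P_j$ over $S$.

For $y\in\Omega$, the value $g(y)$ is obtained by substituting $\delta^\alpha y$ for $Y_\alpha$. These values form the $\Delta$-cell $S\langle y\rangle$ generated by $S$ and $y$.

Write $g^{[\mu]}=\frac1{\mu!}\,\partial^{|\mu|}g/\partial Y^\mu$ for the Taylor coefficients of $g$, and put
$$\operatorname{ord}_y g=\min\{|\mu| : g^{[\mu]}(y)\text{ is a unit}\},$$
with $\min\emptyset=\infty$. If some coefficient of $g$ equals $1$, this order is finite. Indeed, only a fixed finite set of monomials survives modulo $\hbar$. For each $n$, the reduction is a nonzero polynomial, so it has a nonzero Taylor coefficient at the given point. One of the finitely many possible $\mu$ therefore works for almost all $n$.

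**Lemma 3.5.** *Let $(g_i)$ be a nonempty family in $S\langle Y\rangle$, where $S\in\mathfrak S$. There are $c\in S$, $S'\in\mathfrak S$, series $g_i'\in S'\langle Y\rangle$ and a large set $U$ such that $g_i=cg_i'$ coefficientwise on $U$ for all $i$, and some coefficient of some $g_i'$ equals $1$.*

*Proof.* Apply (T2) to the set of all coefficients $g_{i,\mu}$, obtaining $c$. We must choose the quotients by $c$ so that they are coefficients of series in $S'\langle Y\rangle$.

Write $g_{i,\mu}=\hbar^{j(i,\mu)}b_{i,\mu}$ with $b_{i,\mu}\in S$, where $j(i,\mu)\to\infty$ for each fixed $i$. Apply (T2) to the set of all $b_{i,\mu}$, obtaining $c'=b_{i_0,\mu_0}$, and put $j_0=j(i_0,\mu_0)$. Choose $S'$ and $U$ that serve for both applications.

On $U$ we have $\hbar^{j_0}c'\in cS'$. Hence, on $U$,
$$g_{i,\mu}\in c\,\hbar^{j(i,\mu)-j_0}S'\qquad\text{whenever }j(i,\mu)\ge j_0 .$$
Use these quotients, and any quotients in $S'$ for the finitely many other coefficients of each $g_i$. For one coefficient equal to $c$, use the quotient $1$ instead. ∎

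**Lemma 3.6.** *Let $x\in\Omega\setminus O$. At least one of the following statements holds.*

*(i) There is a tame $\Delta$-system containing $\mathfrak S$ whose union contains $x$.*

*(ii) There are $S\in\mathfrak S$, $G\in S\langle Y\rangle$ and $y^*\in\Omega\setminus O$ with $G(y^*)\approx0$ and $\operatorname{ord}_{y^*}G=1$.*

*Proof.* Call $y\in\Omega$ a *coordinate* if $x-\varepsilon y\in O$ for some scale $\varepsilon$. Thus $x$ is a coordinate, and no coordinate lies in $O$. Say that $y'$ *refines* $y$ if $y-\rho y'\in O$ for some scale $\rho$. A refinement of a coordinate is a coordinate.

Of any two coordinates, one refines the other. Indeed, let $x-\varepsilon y$ and $x-\varepsilon'y'$ lie in $O$, with $v(\varepsilon')\ge v(\varepsilon)$. Write $\varepsilon'\approx\varepsilon\rho$ for a scale $\rho$. Then $\varepsilon(y-\rho y')\in O$, and Lemma 3.4 gives $y-\rho y'\in O$.

If $y'$ refines $y$, each $S\langle y\rangle$ lies in some $S'\langle y'\rangle$. Hence $\mathfrak S$, together with all cells $S\langle y\rangle$ for $S\in\mathfrak S$ and coordinates $y$, is a $\Delta$-system $\mathfrak S_x$.

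This system satisfies (T1). Let $g(y)$ be a unit, with $g\in S\langle Y\rangle$. Write $y=\bar y+\hbar z$, so that $z$ refines $y$, and enlarge $S$ to contain $\bar y$. Then
$$g(y)=g(\bar y)+\hbar w,\qquad w\in S\langle z\rangle .$$
The element $g(\bar y)\in S$ is a unit. After enlarging $S$, there is $b\in S$ with $bg(\bar y)\approx1$. The required inverse is $b\sum_j(-\hbar bw)^j\in S\langle z\rangle$.

We turn to (T2). Let $\Phi$ be a nonempty subset of a cell of $\mathfrak S_x$. A *presentation* of $\Phi$ consists of a coordinate $y$, an element $c\in O$, a family $(g_a)_{a\in\Phi}$ in one ring $S\langle Y\rangle$ with $S\in\mathfrak S$, and a large set on which
$$a=c\,g_a(y)\qquad\text{for all }a\in\Phi .$$
Its *order* is $\min_a\operatorname{ord}_y g_a$. By Lemma 3.5, there is a presentation of finite order. Fix one of least possible order $d$, and fix $a_0$ with $\operatorname{ord}_y g_{a_0}=d$.

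If $d=0$, then $g_{a_0}(y)$ is a unit. By (T1), condition (T2) holds for $\Phi$ in $\mathfrak S_x$, with $a_0$ as the chosen element. If this happens for every $\Phi$, we obtain (i).

Suppose instead that $d\ge1$ for some $\Phi$. Choose $\mu$ with $|\mu|=d$ and $g_{a_0}^{[\mu]}(y)$ a unit. Lower one positive entry of $\mu$ by $1$, call the result $\nu$, and put $G=g_{a_0}^{[\nu]}$. Then $G(y)$ is not a unit. One first partial derivative of $G$ is a positive integer multiple of $g_{a_0}^{[\mu]}$. Since the characteristic is zero, $\operatorname{ord}_yG=1$.

We claim that
$$v(G(y))>v(\rho)\qquad\text{whenever }y=b+\rho y'\text{ with }b\in O,\ \rho\text{ a scale},\ y'\in\Omega.\tag{3.2}$$
Enlarge $S$ to contain $b$ and $\rho$, and apply Lemma 3.5 to the series $g_a(b+\rho Y)$. Here $Y_\alpha$ is replaced by $\delta^\alpha b+\rho Y_\alpha$. We get $g_a(b+\rho Y)=c'g_a'$ on a common large set. Therefore
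$$\rho^{|\lambda|}g_a^{[\lambda]}(y)\approx c'\,(g_a')^{[\lambda]}(y')\qquad\text{for all }a,\lambda.\tag{3.3}$$
The data $y'$, $cc'$, $(g_a')$ give a presentation of $\Phi$ of finite order $d'$, and $d'\ge d$ by minimality. Choosing $a,\lambda$ that attain $d'$ in (3.3) gives $v(c')\ge d\,v(\rho)$. Since $|\nu|<d'$, the element $(g_{a_0}')^{[\nu]}(y')$ is not a unit. So (3.3) also gives
$$(d-1)v(\rho)+v(G(y))\ge v(c')+1>d\,v(\rho).$$
This proves (3.2).

We now construct a zero of $G$ close to $y$. Let $G_n$ be the series over $R$ obtained from $G$ at the index $n$. For almost all $n$, we have $v(G_n(y(n)))\ge1$, and the operator
$$L_n=\sum_\alpha\Big(\frac{\partial G_n}{\partial Y_\alpha}(y(n))\bmod\hbar\Big)\delta^\alpha$$
is nonzero, with finitely many terms. For $w\equiv y(n)\pmod\hbar$, $u\in k$ and $j\ge1$,
$$G_n(w+\hbar^ju)\equiv G_n(w)+\hbar^jL_nu\pmod{\hbar^{j+1}}.$$
Since $L_n$ is surjective, we can start from $w=y(n)$ and remove the terms of $G_n(w)$ one at a time. In the limit we obtain $y^*\in\Omega$ with
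$$G(y^*)\approx0,\qquad v(y-y^*)\ge v(G(y))\ge1 .$$
In particular, $\operatorname{ord}_{y^*}G=1$.

Suppose that $y^*\in O$. Since $y\notin O$, we can write $y-y^*\approx\rho y'$ with a scale $\rho$ satisfying $v(\rho)=v(y-y^*)\ge v(G(y))$. This contradicts (3.2). Hence (ii) holds. ∎

The next two lemmas treat case (ii) by removing one derivation.

**Lemma 3.7.** *Let $\Delta$ and $\Delta'$ be admissible, and let $\mathfrak S'$ be a tame $\Delta'$-system. The $\Delta$-cells contained in members of $\mathfrak S'$ form a tame $\Delta$-system.*

*Proof.* These cells include the basic cells. They form a $\Delta$-system because the cell generated by two $\Delta$-cells is a $\Delta$-cell. Let $T$ be one of them.

Let $a\in T$ be a unit. Put $b(n)=a(n)^{-1}$ where $a(n)$ is invertible, and $b(n)=0$ elsewhere. The ring $T[b]$ lies in a member of $\mathfrak S'$. It is stable under $\Delta$ because $\delta b=-b^2\delta a$. The cell it generates proves (T1).

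Let $\emptyset\ne\Phi\subseteq T$. By (T2) for $\mathfrak S'$, some $c\in\Phi$ satisfies $v(a)\ge v(c)$ on one large set for all $a\in\Phi$. If $c\approx0$, we are done. Otherwise, let $\Phi'\subseteq T$ consist of all $\delta^\alpha a$ with $a\in\Phi$ and $\alpha\in\mathbb N^l$.

Derivations do not lower $v$, so Lemma 3.4 applies in $\mathfrak S'$ to $\Phi'$ and $c$. Shrink the resulting large set $U$ so that $c(n)\neq0$ on it. For $a\in\Phi'$, put $q_a=a/c$ on $U$ and $q_a=0$ elsewhere. Then $T$ and all the $q_a$ lie in one member of $\mathfrak S'$. The ring they generate is stable under $\Delta$, since
$$\delta q_a=q_{\delta a}-q_aq_{\delta c}.$$
The cell generated by this ring proves (T2). ∎

**Lemma 3.8.** *Let $\mathfrak S$ be a tame $\Delta$-system, where $\Delta$ has length $l$, and let $y^*$ be as in Lemma 3.6(ii). Then $l\ge1$. Moreover, there are an admissible list $\Delta'$ of length $l-1$ in the rational span of $\Delta$ and a $\Delta$-cell $B\ni y^*$ such that $B$ is generated, as a $\Delta'$-cell, by a member of $\mathfrak S$ and finitely many sequences.*

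*Proof.* Write $y^*=u+\hbar z$ with $u$ pure, and enlarge $S$ to contain $u$. Write $G=P+\hbar G_1$, where $P$ is a polynomial over $S$ and $G_1\in S\langle Y\rangle$. Taylor expansion gives
$$0\approx G(u)+\hbar\sum_\alpha\ell_\alpha\delta^\alpha z+\hbar^2w,\qquad \ell_\alpha=\frac{\partial P}{\partial Y_\alpha}(u),\quad w\in S\langle z\rangle .$$
The sum is finite. The set $A$ of those $\alpha$ for which $\ell_\alpha$ is a unit is nonempty, because $\operatorname{ord}_{y^*}G=1$. By Lemma 3.4, the element $G(u)$ and the $\ell_\alpha$ with $\alpha\notin A$ lie in $\hbar O$ up to $\approx$. After enlarging $S$, we therefore have
$$\sum_{\alpha\in A}\ell_\alpha\delta^\alpha z\in S+\hbar S\langle z\rangle.\tag{3.4}$$

Put $p=\max_{\alpha\in A}|\alpha|$. Suppose first that $p=0$. After inverting $\ell_0$ and enlarging $S$, we get $z\in S+\hbar S\langle z\rangle$. This ring is stable under $\Delta$, so it equals $S\langle z\rangle$. Iteration expresses $z$ as $\sum_j\hbar^ja_j$ with $a_j\in S$. Then $y^*\in S$, a contradiction. Hence $p\ge1$ and $l\ge1$.

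Change the list to $\delta_1'=\delta_1$ and $\delta_i'=\delta_i-\gamma_i\delta_1$ for $i\ge2$, with integers $\gamma_i$. The coefficient of $(\delta_1')^p$ in (3.4) becomes
$$\sum_{\alpha\in A,\ |\alpha|=p}\ell_\alpha\gamma_2^{\alpha_2}\cdots\gamma_l^{\alpha_l}.$$
For almost all $n$, its reduction modulo $\hbar$ is a nonzero polynomial in $\gamma$ of degree at most $p$. So it is nonzero at some point of the finite set $\{0,\dots,p\}^{l-1}$, and one such point works for almost all $n$.

Choose this point, drop the primes, and put $\Delta'=(\delta_2,\dots,\delta_l)$. Invert the coefficient of $\delta_1^p$ and enlarge $S$ once more. Put $B=S\langle z\rangle$, and let $B_0$ be the ring generated by $S$ and all $\delta^\beta z$ with $\beta_1<p$. Then (3.4) gives
$$\delta_1^pz\in B_0+\hbar B.\tag{3.5}$$

The ring $B_0+\hbar B$ is stable under $\Delta'$. By (3.5) and its $\Delta'$-derivatives, it is also stable under $\delta_1$. It therefore contains every polynomial over $S$ in the derivatives of $z$, so it equals $B$. By iteration, every element of $B$ has the form $\sum_j\hbar^jb_j$ with $b_j\in B_0$. Thus $B$ is the $\Delta'$-cell generated by $S$ and $z,\delta_1z,\dots,\delta_1^{p-1}z$. ∎

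**Proposition 3.9.** *For every admissible $\Delta$, every tame $\Delta$-system is contained in a tame $\Delta$-system whose union is $\Omega$.*

*Proof.* We use induction on the length $l$ of $\Delta$. The union of a chain of tame $\Delta$-systems is a tame $\Delta$-system. By Zorn's lemma, the given system lies in a maximal one, say $\mathfrak S$, with union $O$.

Suppose that $O\ne\Omega$. Maximality excludes case (i) of Lemma 3.6, so case (ii) supplies $y^*\notin O$. Lemma 3.8 shows that $l\ge1$, which settles the case $l=0$. It also supplies $\Delta'$ and $B$.

Now $\mathfrak S$ is a tame $\Delta'$-system as well. By induction, it lies in a tame $\Delta'$-system $\mathfrak S'$ with union $\Omega$. Some member of $\mathfrak S'$ contains the generators of $B$ given by Lemma 3.8, and hence contains $B$. Lemma 3.7 gives a tame $\Delta$-system that contains $\mathfrak S$ and has $B$ as a member. Since $y^*\in B\setminus O$, this contradicts maximality. ∎

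We can now prove the basis theorem.

**Theorem 3.10.** *Let $k$ be any field of characteristic zero with finitely many commuting derivations, and let $\Sigma$ be a nonempty subset of $k\{Y_1,\dots,Y_r\}[[\hbar]]$. There is a finite nonempty $\Sigma_0\subseteq\Sigma$ such that*
$$\min_{F\in\Sigma}v(F(x))=\min_{F\in\Sigma_0}v(F(x))\qquad\text{for all }x\in k[[\hbar]]^r.$$
*In particular, $\Sigma$ and $\Sigma_0$ have the same zeros in $k[[\hbar]]^r$.*

*Proof.* Enlarging $k$ only strengthens the statement, so we may assume that $k$ is as in Lemma 2.6. If no finite subset works, we can choose $F_0,F_1,\ldots\in\Sigma$ and $x(0),x(1),\ldots\in R^r$ with
$$v\big(F_{n+1}(x(n))\big)<\min_{i\le n}v\big(F_i(x(n))\big)\qquad\text{for all }n.\tag{3.6}$$
By Lemma 3.3 and Proposition 3.9, the $r$ components of $x\in\Omega^r$ lie in one cell $S$ of a tame $(\partial_1,\dots,\partial_m)$-system. All the sequences $F_i(x)$ lie in $S$. By (T2), there are an index $i$ and a large set $U$ such that
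$$v\big(F_j(x(n))\big)\ge v\big(F_i(x(n))\big)\qquad\text{for all }j\text{ and all }n\in U.$$
Taking $n\in U$ with $n\ge i$, and $j=n+1$, contradicts (3.6). ∎

Next, we pass to noncommutative rings. Let $k$ be a differential field with derivations $D_1,\dots,D_s,E_1,\dots,E_s$. On the Laurent series $k((\hbar))$, define
$$a*b=\sum_{\alpha\in\mathbb N^s}\frac{\hbar^{|\alpha|}}{\alpha!}\,(E^\alpha a)(D^\alpha b).\tag{3.7}$$
This product is associative. By the Leibniz rule, both $(a*b)*c$ and $a*(b*c)$ are obtained by applying
$$\exp\Big(\hbar\sum_i(E_i\otimes D_i\otimes1+E_i\otimes1\otimes D_i+1\otimes E_i\otimes D_i)\Big)$$
to $a\otimes b\otimes c$ and multiplying the factors. Also, $\hbar*a=a*\hbar=\hbar a$.

**Theorem 3.11.** *For every such field $k$ of characteristic zero, the ring $(k((\hbar)),+,*)$ is equationally Noetherian.*

*Proof.* Write an equation in $r$ unknowns as $\sum_{i=0}^dQ_i=0$, where $Q_i$ is a sum of products with exactly $i$ unknown factors. After multiplying the equation by a power of $\hbar$, we may assume that all constant factors lie in $k[[\hbar]]$. By (3.7), the function $Q_i$ on $k[[\hbar]]^r$ is given by a series $F_i\in k\{Y_1,\dots,Y_r\}[[\hbar]]$.

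With one further unknown $Z$, put $F=\sum_iZ^{d-i}F_i$. For $x\in k((\hbar))^r$ and any $j\in\mathbb N$ with $\hbar^jx\in k[[\hbar]]^r$,
$$F(\hbar^jx,\hbar^j)=\hbar^{jd}\sum_iQ_i(x).$$
So $x$ solves the equation exactly when $(\hbar^jx,\hbar^j)$ is a zero of $F$. Apply Theorem 3.10 to the series $F$ arising from the equations of a given system. ∎

For a set $X$, let $K\langle\!\langle X\rangle\!\rangle$ be the completion of $K\langle X\rangle$ with respect to degree. Its elements are the sums $\sum_wc_ww$ with finitely many nonzero terms of each length.

**Theorem 3.12.** *For every field $K$ of characteristic zero and every set $X$, the algebras $K\langle X\rangle$ and $K\langle\!\langle X\rangle\!\rangle$ are equationally Noetherian.*

*Proof.* Let $k$ be the field of rational functions over $K$ in commuting variables $p$ and $u_{x,j}$, for $x\in X$ and $j\in\mathbb N$. Define commuting $K$-linear derivations by
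$$Du_{x,j}=u_{x,j+1},\quad Dp=0,\qquad Eu_{x,j}=0,\quad Ep=p .$$
Let $\theta=\exp(\hbar D)$, an automorphism of the commutative ring $k[[\hbar]]$. For a word $w=x_0\cdots x_{d-1}$, put
$$u_w=\prod_{i=0}^{d-1}\theta^i(u_{x_i,0}),\qquad\varphi(w)=(\hbar p)^du_w .$$
Since $E\varphi(w)=d\,\varphi(w)$, formula (3.7) gives
$$\varphi(w)*\varphi(w')=\varphi(w)\,\theta^d(\varphi(w'))=\varphi(ww').$$
Thus $\varphi$ extends to a $K$-algebra homomorphism from $K\langle\!\langle X\rangle\!\rangle$ to $(k[[\hbar]],+,*)$.

We show that $\varphi$ is injective. The elements $b_{x,j}=\hbar^{-j}(\theta-1)^ju_{x,0}$ are congruent to $u_{x,j}$ modulo $\hbar$. They are algebraically independent over $K(\hbar)$. Indeed, a nonzero relation could be scaled to have coefficients in $K[\hbar]$, not all divisible by $\hbar$, and then reduced modulo $\hbar$.

The elements $\theta^i(u_{x,0})$ arise from the $b_{x,j}$ by an invertible triangular linear change over $K(\hbar)$. So they too are algebraically independent. The $u_w$ are distinct monomials in them, and hence are linearly independent over $K$.

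Suppose that $\varphi(\sum_wc_ww)=0$. Extracting the part of degree $d$ in $p$ from each coefficient gives $\sum_{|w|=d}c_wu_w=0$. Hence all $c_w$ vanish. Theorem 3.11 and Lemma 2.2 complete the proof. ∎

**Corollary 3.13.** *Over a field $K$ of characteristic zero, free Lie algebras, group algebras of free groups and the Weyl algebras $A_s(K)$ are equationally Noetherian. So is the ring of linear differential operators over any field of characteristic zero with finitely many commuting derivations.*

*Proof.* We use Lemma 2.2 in each case. The free Lie algebra on $X$ embeds in $K\langle X\rangle$, with bracket $ab-ba$.

The Magnus map $x\mapsto1+x$ embeds the integral group ring of the free group on $X$ in $\mathbb Z\langle\!\langle X\rangle\!\rangle$ [10]. Integer series that are linearly independent over $\mathbb Z$ remain so over $K$. Hence the group algebra over $K$ embeds in $K\langle\!\langle X\rangle\!\rangle$.

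Finally, let $k_0$ have commuting derivations $D_1,\dots,D_s$. Put $k=k_0(p_1,\dots,p_s)$, with $D_ip_j=0$ and $E_i=\partial/\partial p_i$. By the Leibniz rule, the injective map
$$\sum_\alpha a_\alpha D^\alpha\longmapsto\sum_\alpha a_\alpha(p/\hbar)^\alpha$$
takes the product of formal operators to (3.7). So Theorem 3.11 applies. The Weyl algebra is a subring of the operator ring over $K(x_1,\dots,x_s)$. ∎

We now return to coterms.

**Corollary 3.14.** *Let $\tau$ be a finite type. Then the following statements hold.*

*(i) For every $N\ge1$, the algebra of coterms with the operations $t[s_0,\dots,s_{q-1}]$, $1\le q\le N$, is equationally Noetherian.*

*(ii) The semigroups $(Cohyp_G(\tau),+_{CG})$ and $(Cohyp_G(\tau),\oplus_{CG})$ are equationally Noetherian.*

*(iii) Every set $\Sigma$ of pairs of coterms has a finite subset $\Sigma_0$ with this property: if $\sigma\in Cohyp_G(\tau)$ satisfies $\hat\sigma(s)=\hat\sigma(t)$ for all $(s,t)\in\Sigma_0$, then it does so for all $(s,t)\in\Sigma$.*

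*Proof.* (i) Add letters $z_j$, $j\ge N$, to those of Example 2.4, and put $\zeta(t)=\sum_{j\ge N}\pi_j(t)z_j$. The map
$$t\longmapsto(\pi_0(t),\dots,\pi_{N-1}(t),\zeta(t))\in\mathbb Q\langle X\rangle^{N+1}$$
is injective. By (2.1), superposition is given by ring expressions in these coordinates. In particular,
$$\zeta(t[s_0,\dots,s_{q-1}])=\zeta(t)+\sum_{l<q}\pi_l(t)\zeta(s_l).$$
Apply Theorem 3.12 and Lemma 2.2.

(ii) Take $N=\max_in_i$. A generalized cohypersubstitution is a finite tuple of coterms, and both operations are given by superpositions. Apply (i) and Lemma 2.2.

(iii) For the same $N$, each condition $\hat\sigma(s)=\hat\sigma(t)$ is an equation over the algebra in (i), in the finitely many unknowns $\sigma(f_i)$. ∎

The third operation behaves differently. The construction below is a tree analogue of multiplying linear factors to obtain a polynomial with prescribed roots.

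**Proposition 3.15.** *The monoid $(Cohyp_G(2,2),\circ_{CG})$ is not equationally Noetherian.*

*Proof.* Call the two co-operation symbols $f$ and $g$. Put $c_0=e_1$ and $c_{p+1}=f[e_0,c_p]$. For $p\ge1$, define $\sigma_p(f)=f[e_0,e_1]$ and $\sigma_p(g)=c_p$. Define $\iota(f)=g[e_0,e_1]$ and $\iota(g)=f[e_0,e_1]$. Consider the following equations in one unknown $y$:
$$\sigma_p\circ_{CG}y=\sigma_p\circ_{CG}y\circ_{CG}\iota\qquad(p\ge1).$$
The $p$-th equation says that $\hat\sigma_p(y(f))=\hat\sigma_p(y(g))$.

Put $s_0=e_0$, $t_0=e_1$, and
$$s_i=g[s_{i-1},c_i[t_{i-1},e_0]],\qquad t_i=c_i[s_{i-1},g[t_{i-1},e_0]].$$
Write $a=\hat\sigma_p(s_{i-1})$ and $b=\hat\sigma_p(t_{i-1})$. Both $\hat\sigma_p(s_i)$ and $\hat\sigma_p(t_i)$ have a rightmost branch of $p+i$ symbols $f$ ending in $e_0$. In the first, the left subtrees are $p$ copies of $a$ followed by $i$ copies of $b$. In the second, they are $i$ copies of $a$ followed by $p$ copies of $b$. So the two coterms are equal exactly when $a=b$ or $p=i$.

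By induction, $\hat\sigma_p(s_N)=\hat\sigma_p(t_N)$ exactly when $p\le N$. Thus the map $f\mapsto s_N$, $g\mapsto t_N$ solves the first $N$ equations and fails the next one. No finite subsystem is equivalent to the whole system. ∎

## 4. Conclusion

We proved a basis theorem for differential equations of infinite order over formal power series in characteristic zero. It shows that free associative algebras, free Lie algebras, group algebras of free groups and Weyl algebras of characteristic zero are equationally Noetherian. For finite types, the property passes to the semigroups defined by $+_{CG}$ and $\oplus_{CG}$. It fails for $\circ_{CG}$ in type $(2,2)$.

Two questions are not settled here. The first is positive characteristic: characteristic zero is used in Theorem 2.5, Lemma 3.6, Lemma 3.8 and formula (3.7). The second is effectivity. Our proof gives no way to recognize a sufficient finite subsystem, so it does not decide the equivalence problem for macro tree transducers [3, 17].

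## References

[1] M.H. Albert and J. Lawrence, A proof of Ehrenfeucht's conjecture, Theoretical Computer Science, 41 (1985) 121–123.

[2] G. Baumslag, A. Myasnikov and V. Remeslennikov, Algebraic geometry over groups I: Algebraic sets and ideal theory, Journal of Algebra, 219 (1999) 16–79.

[3] A. Boiret, R. Piórkowski and J. Schmude, Reducing transducer equivalence to register automata problems solved by "Hilbert method", arXiv:1806.04361 (2018).

[4] N. Chansuriya and S. Fongchanta, Idempotent and regular elements on some semigroups of the generalized cohypersubstitutions of type $\tau=(2)$, Nonlinear Convex Analysis and Optimization, 1 (1) (2022) 67–74.

[5] N. Chansuriya and S. Phuapong, Structural properties and submonoids of generalized cohypersubstitutions, International Journal of Mathematics and Computer Science, 16 (2021) 1117–1129.

[6] E. Daniyarova, A. Myasnikov and V. Remeslennikov, Algebraic geometry over algebraic structures II: Foundations, Journal of Mathematical Sciences, 185 (2012) 389–416.

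[7] E. Daniyarova, A. Myasnikov and V. Remeslennikov, Algebraic geometry over algebraic structures III: Equationally Noetherian property and compactness, Southeast Asian Bulletin of Mathematics, 35 (2011) 35–68.

[8] K. Denecke and K. Saengsura, Separation of clones of cooperations by cohyperidentities, Discrete Mathematics, 309 (2009) 772–783.

[9] J. Denef and L. van den Dries, $p$-adic and real subanalytic sets, Annals of Mathematics, 128 (1988) 79–138.

[10] R.H. Fox, Free differential calculus I: Derivation in the free group ring, Annals of Mathematics, 57 (1953) 547–560.

[11] V.S. Guba, Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems, Matematicheskie Zametki, 40 (1986) 321–324.

[12] S. Jermjitpornchai and N. Saengsura, Generalized cohypersubstitutions of type $\tau=(n_i)_{i\in I}$, International Journal of Pure and Applied Mathematics, 86 (4) (2013) 745–755.

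[13] I. Kaplansky, Maximal fields with valuations, Duke Mathematical Journal, 9 (1942) 303–321.

[14] O. Kharlampovich and A. Myasnikov, Equations in algebras, International Journal of Algebra and Computation, 28 (2018) 1517–1533.

[15] E.R. Kolchin, Differential Algebra and Algebraic Groups, Academic Press, New York, 1973.

[16] L. Makar-Limanov, Algebraically closed skew fields, Journal of Algebra, 93 (1985) 117–135.

[17] S. Maneth, Equivalence problems for tree transducers: A brief survey, arXiv:1405.5597 (2014).

[18] T. Scanlon, A model complete theory of valued $D$-fields, Journal of Symbolic Logic, 65 (2000) 1758–1784.

[19] H. Seidl, S. Maneth and G. Kemper, Equivalence of deterministic top-down tree-to-string transducers is decidable, arXiv:1503.09163 (2015).

[20] Z. Sela, Noncommutative algebraic geometry I: Monomial equations with a single variable, Model Theory, 3 (2024).
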